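# Forgetting in Binary Adversarial Optimisation: An Arcsine Law for the (1,λ)-CoEA on Diagonal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competitive co-evolutionary algorithms (CoEAs) improve designs by evolving tests against them, often from pass/fail outcomes alone. Lehre and Lin showed that the $(1,\lambda)$-CoEA comes close to the optimum of their Diagonal game in polynomial time. Their result concerns the first visit to a good pair. We ask which pair the algorithm holds when its budget runs out.

For every constant mutation parameter $\chi>0$ and every polynomial $\lambda\ge n^{1+\varepsilon}$, the algorithm repeatedly finds the optimum and loses it. After any $\omega(n)$ generations, the fraction of 1-bits in the design converges in distribution to an explicit law on $(1/2,1)$ that does not depend on $\lambda$. It is a reweighted arcsine law, and the weight becomes constant as $\chi\to0$. We also show that retaining the optimum has a sharp quasi-polynomial threshold, at $\lambda=n^{(1/2+o(1))\log_2 n}$ for every $\chi$.

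## 1 Introduction

Since the work of Hillis [6] on sorting networks, CoEAs have been used on problems where a design can only be judged by running tests on it. Lehre and Lin [9] introduced the Diagonal game as a model of this situation. A design $x\in\{0,1\}^n$ passes a test $y\in\{0,1\}^n$ if it has at least as many 1-bits, so only $1^n$ passes every test. They proved that the $(1,\lambda)$-CoEA approximates the optimum $(1^n,1^n)$ in $O(\lambda n)$ expected evaluations. Their theorem assumes mutation rate $\chi/n$ with $\chi<1$, population size $\lambda=\Omega(n^{4/(1-\chi)})$, and periodic restarts from $(0^n,0^n)$. They later proved a polynomial runtime bound on Diagonal for a population-based CoEA [11].

These results bound first hitting times. A payoff of 0 or 1 does not reveal the distance to the optimum, so it is natural to run the algorithm for a fixed budget, in the sense of Jansen and Zarges [8], and return the current design. The outcome then depends on whether good designs are retained.

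CoEAs are known to forget. The algorithm RLS-PD moves to distance $\Omega(\sqrt n)$ from the equilibrium of the Bilinear game [5,10]. Benford and Lehre [1] give necessary and sufficient conditions for CoEAs to retain strict Nash equilibria. The optimum of Diagonal is not strict, since all tests do equally badly against $1^n$. Closest to the behaviour studied here are the simulations of Watson and Pollack [14], in which two populations lose contact and slide back under mutation until they meet again. Cartlidge and Bullock [2] study this *disengagement* further. To our knowledge, no limit distribution has been derived for such a process. We consider two questions.

1. What is the distribution of the pair held by the $(1,\lambda)$-CoEA after a long run on Diagonal?
2. How many offspring does it need in order to stay near the optimum?

#### Our Contributions

We answer both questions for every constant $\chi>0$, without restarts.

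For $n^{1+\varepsilon}\le\lambda\le n^{(1/2-\varepsilon)\log_2n}$, Theorem 3 shows that $2|x|_1/n-1$ has a limiting density on $(0,1)$ proportional to
$$\frac1{\sqrt{1-r^2}}\Big(1+\frac{\chi r}{v(r)}\Big),$$
where $v\ge1$ is given explicitly in (3). The output is therefore at a random, linear distance from the optimum, and no polynomial increase of $\lambda$ changes its limit law.

Theorem 4 shows that for $\lambda\ge n^{(1/2+\varepsilon)\log_2n}$ the distance is bounded in probability. It also determines the fraction of time spent at the optimum, up to a factor $n^{o(1)}$, for all $\lambda\ge n^{1+\varepsilon}$.

## 2 Preliminaries

Fix constants $\chi,\varepsilon>0$ and write
$$p=\chi/n,\qquad \lambda=n^k,\qquad K=\lceil\ln^2n\rceil,\qquad c_0=e^{-\chi}/2 .$$
The exponent $k$ may depend on $n$, and **we assume $k\ge1+\varepsilon$ throughout**. We take $n$ large, so that $(1-p)^n\ge c_0$.

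The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\chi$, $\varepsilon$ and any test function in use. A quantity is *negligible* if it is $n^{-\omega(1)}$ uniformly over starting states. We write $a_+=\max\{a,0\}$, and $\Rightarrow$ for convergence in distribution.

### 2.1 The Diagonal Game and the Algorithm

The payoff $\mathrm{Diagonal}(x,y)$ is 1 if $|y|_1\le|x|_1$ and 0 otherwise. The design *wins* if the payoff is 1, and the test wins otherwise.

**Algorithm 1: $(1,\lambda)$-CoEA with alternating update [9].** In generation $t=1,2,\dots$:

1. The *mover* is the test $y$ if $t$ is odd, and the design $x$ if $t$ is even.
2. Create $\lambda$ independent offspring of the mover, flipping each bit independently with probability $p$.
3. Replace the mover by a uniformly chosen offspring that wins against the current opponent. If none wins, choose uniformly among all offspring.

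The offspring are exchangeable. We may therefore, and always do, select the first winning offspring if there is one, and the first offspring otherwise.

Let $X_t,Y_t$ be the numbers of 1-bits of the design and the test after generation $t$, and put
$$W_t=X_t-Y_t,\qquad H_t=2n-X_t-Y_t,\qquad \rho_t=1-H_t/n\in[-1,1].$$
The *state* $S_t=(X_t,Y_t,t\bmod2)$ is a Markov chain. We allow it to start in any state, counting time from there. Let $\mathbf o=(n,n,0)$ be the optimum with the test to move, and let $R=\min\{t\ge1:S_t=\mathbf o\}$.

The player who wins in the current pair is the *leader*, and the other is the *follower*. The *gap* is $G=W+1$ if the design leads and $G=-W$ otherwise, so $G\ge1$. The *gain* of an offspring is its number of 1-bits minus that of its parent. For a parent with $d$ zeros it is distributed as the difference of independent binomials
$$\Delta_d=\mathrm{Bin}(d,p)-\mathrm{Bin}(n-d,p).$$
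An offspring of the follower wins exactly when its gain is at least $G$. An offspring of the leader wins exactly when its gain is at least $1-G$.

As in [9], a generation is a *crossing* if the follower moves and has a winning offspring. All other generations are *idle*. A *round* consists of two consecutive generations.

### 2.2 Probabilistic Toolbox

Besides optional stopping, we use two classical results.

**Theorem 1 (Martingale invariance principle [7, Theorem VIII.3.33]).** For each $n$, let $(M^n_j)_{j\ge0}$ be a martingale starting at 0, with increments $\xi_j^n$. Suppose that, for a continuous deterministic function $V$ and every $s\ge0$,
$$\sum_{j\le sn}\mathrm E\big((\xi^n_j)^2\mid\mathcal F^n_{j-1}\big)\to V(s)\ \text{ in probability},\qquad \sum_{j\le sn}\mathrm E\big((\xi_j^n)^4\big)\to0 .$$
Then $(M^n_{\lfloor sn\rfloor})_{s\ge0}\Rightarrow(B_{V(s)})_{s\ge0}$, where $B$ is standard Brownian motion.

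**Theorem 2 (Choquet–Deny [3], see also [4, Section XI.9]).** Let $\Lambda$ be a real random variable that is not concentrated on any set $a\mathbb Z$. If $\psi$ is bounded and measurable, and $\psi(s)=\mathrm E\,\psi(s-\Lambda)$ for almost every $s\in\mathbb R$, then $\psi$ is constant almost everywhere.

We also need a moment bound. If a hitting time $T$ of a Markov chain has mean at most $b$ from every state, then $T^2\le2\sum_{t<T}(T-t)$ gives
$$\mathrm E(T^2)\le2b^2.\tag{1}$$

## 3 Competitive Coevolution Keeps Returning to the Optimum

The algorithm has two modes. When the gap is large, selection has no effect. When it is small, the players overtake each other in turn. This section analyses both modes. All proofs are in the appendix.

### 3.1 Characteristic Lemma for One Generation

**Lemma 1.** Consider a generation with gap $G$ in which the mover has $d$ zeros.

1. A moving leader loses the lead with negligible probability. For either mover, conditional on the generation being idle, the law of the selected gain is at most $1/c_0$ times the law of $\Delta_d$.
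2. Conditional on a crossing, the selected gain is $G+J$ and the new gap is $1+J$, where $J$ is stochastically dominated by $\mathrm{Bin}(d-G,p)$. A moving follower with $G=1$ and $d\ge1$ crosses except with negligible probability.
3. $\Pr(\Delta_d=1-G)\ge c_0\Pr(\Delta_d\le1-G)$.
4. If $k\le\log_2n$ and $G>K$, then, except with negligible probability, the generation is idle and selects the first offspring.

Every crossing lowers $H$ by at least 1, and $H\ge0$. With part 1, this gives, for every stopping time $T$,
$$\mathrm E\big((H_{t+1}-H_t)_+^2\mid S_t\big)\le C,\qquad \mathrm E(T)\le H_0+C\,\mathrm E(\text{number of idle generations up to }T).\tag{2}$$

Call a generation an *accident* if any of the following happens:

- the leader moves and loses the lead;
- the first offspring flips at least $K/2$ bits;
- the generation is idle and the selected gain has absolute value at least $K/2$;
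- the generation is a crossing and the new gap is at least $K/2$.

By Lemma 1, an accident has negligible probability given the past. Hence so does the occurrence of any accident before a stopping time with polynomially bounded mean. We write "barring accidents" when we discard this event. Inside expectations we do so only for quantities with polynomially bounded conditional mean, so the error remains negligible.

### 3.2 The Neutral Walk

The *neutral walk* always selects the first offspring. We couple it with the algorithm by sharing first offspring for as long as the two processes agree.

**Lemma 2.** Let $\widetilde W_j$ be the value of $W$ after $j$ rounds of the neutral walk, with $\widetilde W_0=w\ge0$. Let $\theta=\min\{j:\widetilde W_j<0\}$.

1. For integers $1\le m\le n$ and $j\ge0$,
$$\Pr(\theta>m)\le C(w+K)/\sqrt m,\qquad \Pr(\theta>jn)\le(1+w/\sqrt n)e^{-cj}.$$
2. Let $u$ be an integer with $0\le u<w$, and let $K\le b\le\sqrt n/3$. With probability at least $1/(12b)$, the sequence $\widetilde W$ reaches $[b,\infty)$ within $b^4$ rounds and before visiting $(-\infty,u]$.
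3. Suppose $w/\sqrt n\to\eta>0$ and $\rho_0\to r$, and let $\theta'=\min\{j:\widetilde W_j\le3K\}$. Then $2\theta'/n\Rightarrow\tau_\eta$, where
$$\Pr(\tau_\eta>s)=\operatorname{erf}\Big(\eta\big/\sqrt{e^{2\chi s}-1}\Big).$$
Moreover, along the neutral walk $\rho_{\lfloor sn\rfloor}\to re^{-\chi s}$ in probability, uniformly for bounded $s$.

By symmetry, the same statements hold with $-W$ in place of $W$. Thus both players decline almost deterministically, for a random time governed by their difference.

### 3.3 Races and Returns

A *race* is a crossing together with all crossings that follow it without interruption. For $r\in[-1,1)$, let $\Delta^{(r)}=P-P'$, where $P,P'$ are independent Poisson variables with means $\chi(1-r)/2$ and $\chi(1+r)/2$. Define
$$v(r)=\frac{\mathrm E\big((\Delta^{(r)}_+)^2\big)}{\mathrm E\big(\Delta^{(r)}_+\big)}.\tag{3}$$
This function is continuous, and $v\ge1$. It is the speed of a race, whatever the value of $\lambda$.

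**Lemma 3.** Start in a state from which a crossing is possible, and condition on the first generation being a crossing. Let $T$ be the length of the resulting race.

1. The race ends in $\mathbf o$ with probability $1-O(K^4n/\lambda+1/n)$.
2. If $\rho_0\to r$ and $G_0=o(n)$, then for every continuous $\phi:[-1,1]\to\mathbb R$,
$$\frac1n\sum_{t<T}\phi(\rho_t)\to\int_r^1\frac{\phi(u)}{v(u)}\,du\quad\text{in probability.}$$

**Lemma 4.** Let $I$ be the number of idle generations up to time $R$. Let $I'$ count those among them that start with $|W|\le4K$.

1. From every state, $\mathrm E(R)\le Cn\ln(2+|W_0|/\sqrt n)$ and $\mathrm E(I')\le CK^2$.
2. If $|W_0|\le3K$, then $\mathrm E(R)\le H_0+CK\sqrt n\ln n$ and $\Pr(I\ge\sqrt n)\le CKn^{-1/4}$.

So the algorithm has no difficulty finding the optimum. We now study what happens between its visits.

## 4 Polynomial Populations cannot Retain the Optimum

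Fix a constant $\eta\in(0,c_0/4]$. **The constants $C$ below do not depend on $\eta$.** Starting from $\mathbf o$, let $\sigma$ be the first even time with $|W|\ge\eta\sqrt n$. Phase 1 lasts until $\sigma$, and Phase 2 lasts from then until the next visit to $\mathbf o$.

### 4.1 Phase 1: Separation

While the design is $1^n$, the test cannot win, and it accumulates zeros. Near the optimum, $n^k$ offspring can repair only about $k$ zeros at once. The test falls that far behind before the design changes with probability about $2^{-k}$, independently of $\chi$. The gap then behaves like a random walk.

**Lemma 5.** Let $k\le\log_2n$. Then
$$\Pr\nolimits_{\mathbf o}(\sigma<R)\ge2^{-k}n^{-1/2-o(1)},\qquad \mathrm E_{\mathbf o}(\sigma)\le C\eta^2n+2^kn^{1/2+o(1)}.$$
If $k\le(\frac12-\varepsilon)\log_2n$, then also $\mathrm E_{\mathbf o}(\sigma^2)\le Cn^2$.

### 4.2 Phase 2: Decline and Recovery

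The players now decline until they meet, and a single race takes them back to the optimum. For continuous $\phi:[-1,1]\to\mathbb R$, put
$$F_\phi(r,\tau)=\int_0^\tau\phi(re^{-\chi s})\,ds+\int_{re^{-\chi\tau}}^1\frac{\phi(u)}{v(u)}\,du .$$

**Lemma 6.** Let $k\le\log_2n$. For any sequence of starting states with $|W_0|/\sqrt n\to\eta$ and $\rho_0\to r$,
$$\frac1n\sum_{t<R}\phi(\rho_t)\Rightarrow F_\phi(r,\tau_\eta),$$
and the variables $R/n$ are uniformly integrable.

### 4.3 The Arcsine Law

When $k\le(\frac12-\varepsilon)\log_2n$, Phase 1 has mean length $O(\eta^2n)$, while Phase 2 has mean length of order $\eta n$. Letting $\eta\to0$ removes Phase 1, and with it all dependence on $\lambda$.

Call a deterministic budget of $t_n$ generations *long* in either of the following cases:

- $t_n=\omega(n)$, and the initial pair is uniformly random or $(0^n,0^n)$;
- $t_n=\omega(n\log n)$, and the initial pair is arbitrary.

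**Theorem 3.** Let $n^{1+\varepsilon}\le\lambda\le n^{(1/2-\varepsilon)\log_2n}$. For every long budget,
$$\Big(\frac{X_{t_n}}n,\frac{Y_{t_n}}n\Big)\Rightarrow\Big(\frac{1+\varrho}2,\frac{1+\varrho}2\Big),$$
where $\varrho$ has a density on $(0,1)$ proportional to
$$f_\chi(r)=\frac1{\sqrt{1-r^2}}\Big(1+\frac{\chi r}{v(r)}\Big).$$

The last factor lies between 1 and $1+\chi$. Following [9], a pair is a $\delta$-approximation if $H<\delta n$. For $\delta\in(0,1)$, the limiting probability of returning one is therefore within a factor $1+\chi$ of
$$\tfrac2\pi\arccos(1-\delta)=\Theta(\sqrt\delta).$$

A small constant mutation parameter does not prevent the loss. As $\chi\to0$, the law of $(1+\varrho)/2$ tends to the arcsine law on $(1/2,1)$, with density $2/(\pi\sqrt{z(1-z)})$ and mean $1/2+1/\pi\approx0.818$. Equivalently, if bit-strings are written as $\pm1$ vectors, the angle between the returned design and the optimal design becomes uniform on $[0,\pi/2]$.

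## 5 Quasi-polynomial Populations Retain the Optimum

The upper limit on $\lambda$ in Theorem 3 is sharp, including the constant $1/2$.

**Theorem 4.** Let $\lambda=n^k\ge n^{1+\varepsilon}$, and let $\Pi_n$ be the almost sure long-run fraction of generations spent at $(1^n,1^n)$. Then
$$\Pi_n=n^{o(1)}\min\{1,\,2^k/\sqrt n\}.$$
If $\lambda\ge n^{(1/2+\varepsilon)\log_2n}$, then $\Pi_n\ge c$. In this case, for every long budget and uniformly in $M\ge1$,
$$\Pr(H_{t_n}\ge M)\le C/M+o(1).$$

Informally, a visit to the optimum leads to disengagement with probability about $2^{-k}$, and disengagement lasts about $\sqrt n$ generations on average. The threshold is where the product of these quantities is 1. For every polynomial $\lambda\ge n^{1+\varepsilon}$, we get $\Pi_n=n^{-1/2+o(1)}$.

## 6 Discussion and Conclusion

On Diagonal, reaching the optimum and keeping it require very different population sizes. Polynomial populations reach it repeatedly, but staying near it takes $n^{(1/2+o(1))\log_2n}$ offspring. For comparison, the efficiency threshold of the ordinary $(1,\lambda)$-EA on OneMax is logarithmic [13].

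The shape of the limit comes from Lévy's arcsine law [12]. While the players are disengaged, their rescaled difference is an Ornstein–Uhlenbeck process, which is a time-changed and rescaled Brownian motion. If races took no time, $\varrho^2$ would be distributed as the last zero of Brownian motion before time 1. The term $\chi r/v(r)$ accounts for the time spent racing.

The analysis also suggests a remedy on this game. Crossings can be recognised from the payoffs. One can therefore stop at the first idle generation that follows a crossing, and return the pair held just before that generation. By Lemma 3, this pair is the exact optimum with probability $1-n^{-\Omega(1)}$.

Our results are asymptotic, and we have not run experiments. We leave open the limit law in the critical window $2^k=n^{1/2+o(1)}$, and the limit laws for the General-Boundary games of [9].

## Omitted Proofs

### Proof of Lemma 1

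Let $q$ be the probability that one offspring wins. With probability $1-(1-q)^\lambda$, the selected offspring is a mutant conditioned on winning. Otherwise it is a mutant conditioned on losing. An offspring is a copy of its parent with probability at least $c_0$.

(1) A copy of the leader wins, so $q\ge c_0$, and the lead is lost with probability at most $(1-c_0)^\lambda$. Relative to $\Delta_d$, the selected gain has density at most $1/q$ on winning values and $(1-q)^{\lambda-1}$ on losing values. A copy of the follower loses, so an idle move of the follower conditions $\Delta_d$ on an event of probability at least $c_0$.

(2) and (3) Let $Z\sim\mathrm{Bin}(N,p)$. Conditional on $Z\ge m$, the excess $Z-m$ is dominated by $\mathrm{Bin}(N-m,p)$, as one sees by exposing trials until the $m$-th success.

For (2), condition on the number of flipped ones and apply this fact to the flipped zeros, with some $m\ge G$. The formula for the new gap follows from the definition of $G$. If $G=1$ and $d\ge1$, then $\lambda q\ge\lambda c_0p\ge cn^\varepsilon$.

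For (3), condition on the number of flipped zeros and apply the fact to the flipped ones. The excess is zero with probability at least $c_0$.

(4) The probability that any offspring flips at least $K$ bits is at most
$$\lambda\chi^K/K!\le\exp\big(O(\ln^2n)-\Omega(\ln^2n\ln\ln n)\big).$$
Otherwise all offspring have the same payoff as their parent. ∎

### Proof of Lemma 2

Of the $2n$ bits, $n-W$ increase $W$ when flipped, and $n+W$ decrease it. So the increment $\xi$ of $W$ in a neutral round satisfies
$$\mathrm E(\xi)=-2pW,\qquad \operatorname{Var}(\xi)=2\chi(1-p).\tag{4}$$
Barring accidents, $|\xi|<K$. The drift of $W^2$ equals $(1-p)(2\chi-4pW^2)$, which is at least $\chi$ when $|W|\le\sqrt n/3$. In particular, the exit times used below have polynomially bounded means.

(1) Put $h=\sqrt m/3$. We may assume $w+K\le h$, since otherwise the first bound is trivial. Let $T$ be the exit time of $\widetilde W$ from $[0,h]$. Up to time $T$ the sequence is a supermartingale, so
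$$\Pr(\widetilde W_T>h)\le(w+K+1)/h .$$
The drift of the square gives
$$\chi\,\mathrm E(T)\le4h^2\Pr(\widetilde W_T>h)+K^2+1\le Ch(w+K).$$
The first bound follows from $\Pr(\theta>m)\le\Pr(\widetilde W_T>h)+\mathrm E(T)/m$.

By (4), $(1-2p)^{-j}\widetilde W_j$ is a martingale. Stopping it at $\min\{\theta,n\}$ gives $\mathrm E(\widetilde W_n;\theta>n)\le e^{-2\chi}w+K+1$. With $\Phi(w)=1+w/\sqrt n$, we obtain
$$\mathrm E\big(\Phi(\widetilde W_n);\theta>n\big)\le\Pr(\theta>n)+e^{-2\chi}w/\sqrt n+o(1).$$
By the first bound, there is a constant $w_0>0$ such that $\Pr(\theta>n)\le1/2$ when $w\le w_0\sqrt n$. Both in that range and for $w>w_0\sqrt n$, the right side is at most $e^{-c}\Phi(w)$. Iteration gives the second bound.

(2) We may assume $w<b$. Put $f(x)=(x-u)+(x-u)^2/b$. By (4), the drift of $f(\widetilde W)$ on $(u,b)$ is at least
$$-6pb+2\chi(1-p)/b>0 .$$
Barring accidents, $f\le0$ at a downward exit and $f\le6b$ at an upward exit. Since $f(w)\ge1$, the exit is upward with probability at least $(1-o(1))/(6b)$. The drift of the square bounds the mean exit time by $Cb^2$. So the exit takes more than $b^4$ rounds with probability at most $C/b^2$.

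(3) Consider the martingale $((1-2p)^{-j}\widetilde W_j-w)/\sqrt n$. For $j=O(n)$, its increments have fourth moments $O(n^{-2})$. Its conditional variances over $sn/2$ rounds sum to
$$\frac{2\chi(1-p)}n\sum_{1\le j\le sn/2}(1-2p)^{-2j}\to V(s):=\frac{e^{2\chi s}-1}2 .$$
By Theorem 1, it converges on this time scale to $B_{V(s)}$. Almost surely, Brownian motion passes below a level immediately after first reaching it from above. Since $3K/\sqrt n\to0$, it follows that $2\theta'/n$ converges in distribution to the first $s$ with $\eta+B_{V(s)}=0$. The reflection principle gives the stated tail.

Finally, $(1-2p)^{-j}\rho_{2j}$ is a martingale whose increments have variance $O(n^{-2})$ for $j=O(n)$. Doob's inequality gives the last claim at even times. Barring accidents, one more generation changes $\rho$ by less than $K/n$. ∎

### Proof of Lemma 3

(1) Consider a crossing by a player with $d$ zeros, and let $d'$ be the number of zeros of the opponent. If $d'=0$, the mover is the design and the new state is $\mathbf o$.

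Suppose $d'\ge1$. Since $d-G\le d'$, Lemma 1(2) gives $J\le d'$ and
$$\Pr(J=j)\le u_j:=\binom{d'}jp^j .$$
If $J=j<d'$, each offspring in the next generation wins with probability at least $c_0u_{j+1}$. That generation is thus idle with probability at most $1/(c_0\lambda u_{j+1})$. Since $(j+1)(d'-j)\ge d'$,
$$\frac{u_j}{u_{j+1}}=\frac{j+1}{(d'-j)p}\le\frac{(j+1)^2}{d'p}.$$
Sum over $j<\min\{d',K\}$. The probability that the race stops after this crossing is at most
$$\frac{CK^3n}{\lambda d'}+p^{d'}+n^{-\omega(1)}.$$
During a race, each player's number of zeros strictly decreases at each of its moves. Every value of $d'$ therefore occurs at most twice. Summing over $1\le d'\le n$ proves (1).

(2) In the *forced race*, every generation is conditioned to be a crossing, until $X=n$. A sequence of crossings ending in $\mathbf o$ is at least as likely in the forced race as in the real one. By (1), it suffices to prove the claim for the forced race.

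First freeze the position at $r'\in[-1,1)$, and let $\mu$ be the mass function of $\Delta=\Delta^{(r')}$. The frozen gap chain moves from $g$ to $g'$ with probability $\mu(g+g'-1)/\Pr(\Delta\ge g)$, and the gain in that step is $g+g'-1$. This chain is irreducible, and it is reversible with stationary law $\Pr(\Delta\ge g)/\mathrm E(\Delta_+)$. Its stationary mean gain is
$$\frac1{\mathrm E(\Delta_+)}\sum_{g,g'\ge1}(g+g'-1)\mu(g+g'-1)=\frac{\sum_{m\ge1}m^2\mu(m)}{\mathrm E(\Delta_+)}=v(r').$$
By the cycle formula for stationary laws, the length $N$ and total gain $\Gamma$ of a cycle from gap 1 to gap 1 satisfy $\mathrm E(\Gamma)=v(r')\mathrm E(N)$.

Now cut the forced race into blocks at the times when $G=1$. By Lemma 1(2), each new gap is dominated by $1+\mathrm{Bin}(n,p)$ and equals 1 with probability at least $c_0$. So the length $N$ and gain $\Gamma$ of a block have uniformly bounded second moments.

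If the starting position of a block tends to $r'<1$, Poisson convergence shows that $(N,\Gamma)$ converges in law to its frozen counterpart. The means converge too. By compactness, for fixed $\delta>0$,
$$\mathrm E(N)-\mathrm E(\Gamma)/v(\rho)\to0$$
uniformly over blocks starting at positions $\rho\le1-\delta$.

Put $\Psi(r)=\int_r^1\phi/v$. For such a block, the quantity
$$\sum_{t\text{ in the block}}\phi(\rho_t)-n\big(\Psi(\rho)-\Psi(\rho+\Gamma/n)\big)$$
has conditional mean $o(1)$, uniformly, and bounded second moment. There are at most $2n$ blocks. By Chebyshev's inequality for martingales, these quantities sum to $o(n)$ in probability.

The stretch before the first block has length and gain $o(n)$ in probability. Blocks starting above $1-\delta$ have total length and total gain at most $\delta n$. The final position is $1-o(1)$ in probability. Telescoping $\Psi$ and letting $\delta\to0$ completes the proof. ∎

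### Proof of Lemma 4

Call a generation an *approach* if the leader moves and its first offspring has gain at most $1-G$. Divide the run into *trials*. The first part of a trial ends with its first approach or crossing. The second part ends with the next idle generation. A trial *succeeds* if one of its generations leads to $\mathbf o$.

*Length of a trial.* Before the last generation of the first part, the algorithm follows the neutral walk. If the neutral walk changes leader in some generation, that generation is an approach or a crossing. So the first part lasts at most $2\theta$ generations, where $\theta$ is as in Lemma 2 and $w$ is the value of $|W|$ at the start of the trial. The whole trial has at most $2\theta+1$ idle generations and at most $2n$ crossings.

By Lemma 2(1),
$$\mathrm E(\theta)\le Cn\ln(2+w/\sqrt n).\tag{5}$$
For $w\le3K$, summing the first tail bound and applying (5) after $n$ rounds gives
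$$\mathrm E(\theta)\le CK\sqrt n\ln n,\qquad \mathrm E(\min\{\theta,\sqrt n\})\le CKn^{1/4}.\tag{6}$$
From any state with $|W|\le4K$, the first part ends within $CK^2$ generations with probability at least $1/2$. A trial therefore contributes at most $CK^2$ to $I'$ in expectation.

*Success of a trial.* Apply Lemma 1(3) at each move of the leader. With probability at least $c_0$, the first part ends with a crossing or with an approach of gain exactly $1-G$.

In the latter case the gap becomes 1 and the follower is to move. If the follower has no zeros, the state is $\mathbf o$. Otherwise it crosses except with negligible probability. By Lemma 3(1), every trial thus succeeds with conditional probability at least $c_0/2$.

*Summation.* Barring accidents, an approach starts with $G<K/2+1$, and a crossing leaves $G<K/2$. Every trial after the first therefore starts with $|W|\le3K$, barring accidents in its predecessor. The $i$-th trial is needed with probability at most $(1-c_0/2)^{i-1}$.

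Summing over trials gives $\mathrm E(I')\le CK^2$ and $\mathrm E(I)\le Cn\ln(2+|W_0|/\sqrt n)$. When $|W_0|\le3K$, it also gives both bounds in (6) with $I$ in place of $\theta$. The lemma follows from (2) and Markov's inequality. ∎

### Proof of Lemma 5

*Probability of separation.* Put $g=\lceil k+\sqrt{\ln n}\rceil=O(\ln n)$ and $m=\lceil g/(2\chi)\rceil$. We describe three consecutive stages.

In the first stage, the first offspring of the design is a copy in each of $m$ rounds, and the test ends with exactly $g+1$ zeros. While the design is $1^n$, the test moves neutrally. After $m$ such moves, each of its bits is independently zero with probability
$$\tfrac12\big(1-(1-2p)^m\big)=\frac{\chi m}n\big(1+O(m/n)\big).$$
By Stirling's formula, the stage has probability
$$(1+o(1))\,e^{-2\chi m}\frac{(\chi m)^{g+1}}{(g+1)!}\ge c\,\frac{2^{-g}}{\sqrt g}.$$

In the second stage, apply Lemma 2(2) with $u=g$ and $b=2K$. On the event described there, the first offspring of the design always wins. Barring accidents, the test has at most $K^6$ zeros throughout the stage. Its probability of crossing in a generation is then at most
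$$\lambda(K^6p)^g\le n^{-\sqrt{\ln n}}(\chi K^6)^g,$$
which is negligible. So with probability at least $c/K$, the algorithm follows the neutral walk to $W\ge2K$.

In the third stage, apply Lemma 2(2) with $u=K$ and $b=\eta\sqrt n$. Crossings now have negligible probability by Lemma 1(4). The stage succeeds with probability at least $c/\sqrt n$.

All three stages succeed with probability at least $2^{-k}n^{-1/2-o(1)}$. On that event, the last visit to $\mathbf o$ before $\sigma$ occurs at one of the times $0,2,\dots,2m-2$. Hence the event has probability at most $m\Pr_{\mathbf o}(\sigma<R)$, which proves the first claim.

*Time to separation.* Let $T=\min\{\sigma,R\}$, and follow $U=(|W|-3K)_+^2$ at even times. Call a round *wide* if it starts with $|W|>3K$. Any other round starts with $U=0$, so $U$ has nonnegative drift there.

By Lemma 1(4), a wide round is neutral except with negligible probability. Suppose $W>0$, the other case being symmetric. For $x>0$ we have $(x+\xi)_+^2\ge x^2+2x\xi+\xi_+^2$. Before $\sigma$, the neutral increment satisfies
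$$\Pr(\xi\ge1)\ge(n-W)p(1-p)^{2n}\ge\chi c_0^2/2 .$$
By (4), the drift of $U$ in a wide round is therefore at least
$$\chi c_0^2/2-4\chi\eta^2-o(1)\ge\chi c_0^2/5 .$$

Barring accidents, $|W_\sigma|\le\eta\sqrt n+K$ on $\{\sigma<R\}$, so $U_\sigma\le\eta^2n$. Also $U_R=0$. The expected number of wide rounds before $T$ is thus at most $C\eta^2n\Pr_{\mathbf o}(\sigma<R)+1$. Barring accidents, the idle generations in all other rounds are counted by $I'$. Lemma 4(1) and (2) give
$$\mathrm E_{\mathbf o}(T)\le C\eta^2n\Pr\nolimits_{\mathbf o}(\sigma<R)+CK^2 .$$
Regeneration at $\mathbf o$ gives $\mathrm E_{\mathbf o}(\sigma)=\mathrm E_{\mathbf o}(T)/\Pr_{\mathbf o}(\sigma<R)$, which proves the second claim.

Finally, let $k\le(\frac12-\varepsilon)\log_2n$. From any state of even parity with $|W|<\eta\sqrt n$, Lemma 4(1) gives $\mathrm E(\sigma)\le\mathrm E(R)+\mathrm E_{\mathbf o}(\sigma)\le Cn$. Apply (1) to the chain observed at even times. ∎

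### Proof of Lemma 6

By Lemmas 1(4) and 2(1), except with negligible probability, the algorithm follows the neutral walk until time $2\theta'$ and then has $|W|\le3K$. By Lemma 2(3), the normalised sum up to that time and the position at that time converge jointly in distribution to
$$\int_0^{\tau_\eta}\phi(re^{-\chi s})\,ds\qquad\text{and}\qquad re^{-\chi\tau_\eta}.$$

By Lemma 4(2), except with probability $n^{-c}$, a crossing or a visit to $\mathbf o$ occurs within $\sqrt n+1$ further generations. Barring accidents, the intervening generations change $\rho$ by $o(1)$ and leave a gap $O(K\sqrt n)$.

If a crossing comes first, Lemma 3 shows that its race ends in $\mathbf o$ except with probability $n^{-c}$, and that it contributes the second integral in $F_\phi$. Here we use that Lemma 3(2) holds along every sequence of starting states, and hence uniformly. If $\mathbf o$ comes first, the position was already $1-o(1)$, and the corresponding integral is $o(1)$. This proves convergence in distribution.

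Outside an event of probability $n^{-c}$, we have $R\le2\theta+3n$. By Lemma 2(1), $\theta/n$ has a uniform exponential tail. By (1) and Lemma 4(1), $\mathrm E(R^2)\le Cn^2\ln^2n$. The Cauchy–Schwarz inequality shows that the exceptional event contributes $o(1)$ to $\mathrm E(R/n)$. Hence $R/n$ is uniformly integrable. ∎

### Proof of Theorem 3

Let $\phi:[-1,1]\to\mathbb R$ be Lipschitz and nondecreasing. Such functions determine convergence in distribution. In Steps 1 and 2 the chain starts in $\mathbf o$.

**Step 1: one cycle.** Fix $\eta$, let $L$ be the time of the first visit to $\mathbf o$ after $\sigma$, and put
$$\mathcal A_n(\phi)=\frac1n\,\mathrm E_{\mathbf o}\sum_{t<L}\phi(\rho_t).$$
By Lemma 5 and (2), both $\mathrm E(\sigma/n)$ and $\mathrm E(1-\rho_\sigma)$ are at most $C\eta^2+o(1)$. Every subsequence therefore has a further subsequence along which $(\sigma/n,\rho_\sigma)\Rightarrow(A,\bar\rho)$, where
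$$\mathrm E(A)\le C\eta^2,\qquad \mathrm E(1-\bar\rho)\le C\eta^2 .$$
We work along such a subsequence.

Barring accidents, $|W_\sigma|=\eta\sqrt n+O(K)$. By Lemma 6 and the strong Markov property,
$$L/n\Rightarrow\Lambda:=A+F_1(\bar\rho,\tau_\eta),$$
with $\tau_\eta$ independent of $(A,\bar\rho)$. By Lemmas 5 and 6, $L/n$ is uniformly integrable. The variable $\tau_\eta$ has support $[0,\infty)$, and $F_1(r,\cdot)$ is continuous and tends to infinity. So the support of $\Lambda$ contains a half-line.

Passing to a further subsequence, we may assume that $\mathcal A_n(\phi)$ converges. Since $|F_\phi(r,\tau)-F_\phi(1,\tau)|\le C(1-r)$, we get
$$\lim\mathcal A_n(\phi)=\mathrm E\,F_\phi(1,\tau_\eta)+O(\eta^2).$$
Substituting $r=e^{-\chi s}$ and using the tail of $\tau_\eta$,
$$\mathrm E\,F_\phi(1,\tau_\eta)=\int_0^1\phi(r)\Big(\frac1{\chi r}+\frac1{v(r)}\Big)\operatorname{erf}\Big(\frac{\eta r}{\sqrt{1-r^2}}\Big)dr .$$
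For $x\ge0$ we have $\operatorname{erf}(x)\le2x/\sqrt\pi$, with asymptotic equality as $x\to0$. By dominated convergence, the last integral divided by $\eta$ tends to $\frac2{\chi\sqrt\pi}\int_0^1\phi f_\chi$ as $\eta\to0$. The same holds for the constant function 1, for which $\lim\mathcal A_n(1)=\mathrm E(\Lambda)$. Therefore
$$\Big|\frac{\lim\mathcal A_n(\phi)}{\mathrm E(\Lambda)}-\mathrm E\,\phi(\varrho)\Big|\le\beta(\eta),\tag{7}$$
where $\beta$ does not depend on the subsequence and $\beta(\eta)\to0$ as $\eta\to0$.

**Step 2: deterministic times.** We adapt the classical proof of the renewal theorem [4, Chapter XI]. Let $m_n(t)=\mathrm E_{\mathbf o}\phi(\rho_t)$ for $t\ge0$, and $m_n(t)=0$ for $t<0$. Regeneration at $L$ gives
$$m_n(t)=\mathrm E_{\mathbf o}\big(\phi(\rho_t);L>t\big)+\mathrm E_{\mathbf o}\,m_n(t-L).\tag{8}$$
Summing (8) over the times $0,\dots,t$ gives
$$\sum_{j\ge0}\Pr\nolimits_{\mathbf o}(L>j)\,m_n(t-j)=\mathrm E_{\mathbf o}\sum_{j<\min\{L,\,t+1\}}\phi(\rho_j).\tag{9}$$

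Let $t_n/n\to\infty$ and put $\psi_n(s)=m_n(t_n+\lfloor sn\rfloor)$. By (2), $m_n(t+1)\ge m_n(t)-C/n$ for $t\ge0$. So $\psi_n(s)+C\lfloor sn\rfloor/n$ is nondecreasing on $[-t_n/n,\infty)$. By Helly's selection theorem, along a further subsequence $\psi_n$ converges pointwise to a bounded function $\psi$ for which $\psi(s)+Cs$ is nondecreasing. Monotonicity also gives $\psi_n(s_n)\to\psi(s)$ whenever $s_n\to s$ and $\psi$ is continuous at $s$.

The function $\psi$ has at most countably many discontinuities. So for almost every $s$, the point $s-\Lambda$ is almost surely a continuity point. For these $s$, equation (8) yields $\psi(s)=\mathrm E\,\psi(s-\Lambda)$. By Theorem 2, $\psi$ is constant almost everywhere. Since $\psi(s)+Cs$ is monotone, $\psi$ is constant everywhere.

Now take $t=t_n$ in (9) and divide by $n$. Uniform integrability of $L/n$ gives $\psi(0)\,\mathrm E(\Lambda)=\lim\mathcal A_n(\phi)$. By (7), every limit point of $m_n(t_n)$ is within $\beta(\eta)$ of $\mathrm E\,\phi(\varrho)$. Since $m_n$ does not depend on $\eta$,
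$$m_n(t_n)\to\mathrm E\,\phi(\varrho)\qquad\text{whenever }t_n/n\to\infty.\tag{10}$$

**Step 3: initialisation and the two coordinates.** Let $t_n$ be a long budget. Uniform initialisation has $\mathrm E|W_0|=O(\sqrt n)$, so Lemma 4(1) gives $\mathrm E(R)=o(t_n)$ in all cases. As (10) holds for every sequence, it holds uniformly over times $t\ge t_n/2$. The strong Markov property at $R$ now gives $\rho_{t_n}\Rightarrow\varrho$.

It remains to show $W_{t_n}/n\to0$ in probability. A round starting with $|W|>3K$ is neutral except with negligible probability. Any other round ends with $|W|\le4K$, barring accidents. By (4),
$$\mathrm E(W_{t+2}^2\mid S_t)\le(1-2p)W_t^2+CK^2 .$$
Hence $\mathrm E(W_{t_n}^2)\le n^2(1-2p)^{\lfloor t_n/2\rfloor}+CK^2n=o(n^2)$. The theorem follows, since $X/n$ and $Y/n$ equal $(1+\rho\pm W/n)/2$. ∎

### Proof of Theorem 4

By Lemma 4, the chain reaches $\mathbf o$ from every state, so $\mathbf o$ has long-run frequency $1/\mathrm E_{\mathbf o}(R)$. The state $(n,n,1)$ is followed by $\mathbf o$ with probability at least $1/2$. Therefore
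$$1/\mathrm E_{\mathbf o}(R)\le\Pi_n\le3/\mathrm E_{\mathbf o}(R).\tag{11}$$

**Lower bound on the return time.** Let $k\le\log_2n$ and $\eta=c_0/4$. On $\{\sigma<R\}$, barring accidents, Lemma 6 with $\phi=1$ shows that the remaining time has mean at least $cn$. By Lemma 5,
$$\mathrm E_{\mathbf o}(R)\ge2^{-k}n^{1/2-o(1)}.\tag{12}$$

**Upper bound on the return time.** Start in $\mathbf o$. Let $\zeta$ be the first even time $t\ge2$ with $X_t<n$ or $S_t=\mathbf o$. Until then, the test moves neutrally. Put $b_j=n-Y_{2j}$.

If the test has no zeros after its move, the round ends at time $\zeta$. If it has a zero, the round ends at time $\zeta$ whenever the first offspring of the design flips exactly one bit. So $\Pr(\zeta>2j)\le e^{-cj}$.

Fix $z\in(1,2)$. Before $\zeta$,
$$\mathrm E(z^{b_{j+1}}\mid S_{2j})\le e^{\chi(z-1)}z^{b_j}.$$
Given $b_{j+1}=b>\chi$, the design remains $1^n$ with probability at most
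$$\frac{(1-p)^n}{\Pr(\mathrm{Bin}(n,p)\le b)}\le\frac{e^{-\chi}}{1-\chi/b}.$$
Choose a constant $b^*>\chi$ with $\gamma:=e^{\chi(z-2)}/(1-\chi/b^*)<1$. The numbers $a_j=\mathrm E(z^{b_j};\zeta>2j)$ then satisfy
$$a_{j+1}\le\gamma a_j+z^{b^*}e^{-cj}.$$
Hence $\mathrm E(z^{\,n-Y_\zeta})\le e^\chi\sum_ja_j\le C_z$, where $C_z$ may depend on $z$.

Put $k'=\min\{k,\log_2n\}$ and $g=k'-\sqrt{\ln n}$. Let $R_1$ be $\zeta$ plus the number of consecutive crossings immediately after $\zeta$. No crossing is possible from $\mathbf o$, so $R_1\le R$.

Suppose $S_\zeta\ne\mathbf o$ and $n-Y_\zeta\le g$. Barring accidents, the design still leads and has a zero. This forces $g\ge1$, so $k\ge\sqrt{\ln n}$. An offspring of the test equals $1^n$, and thus wins, with probability at least $c_0p^g$. Since
$$\lambda p^g\ge n^{\sqrt{\ln n}}\chi^g=n^{\omega(1)},$$
the test crosses except with negligible probability. By Lemma 3(1), the race ends in $\mathbf o$ with probability $1-O(1/n)$. Markov's inequality now gives, for either sign of $g$,
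$$\Pr(R>R_1)\le C_zz^{-g}+C/n .$$

The event $n-Y_\zeta>K$ has negligible probability. So at the stopping time $R_1+1$ we have $|W|\le H\le3K$, except with negligible probability. By Lemma 4(2), the remaining time from such a state has mean at most $n^{1/2+o(1)}$. Since $z<2$ is arbitrary and $k'\le\log_2n$,
$$\mathrm E_{\mathbf o}(R-R_1)\le2^{-k'}n^{1/2+o(1)}.\tag{13}$$

Let $Q=\sum_{t=1}^{\zeta}(H_t-H_{t-1})_+$. By (2), the tail of $\zeta$ and Minkowski's inequality, $\mathrm E(Q^2)\le C$. We have $H_t\le Q$ for $t\le R_1$, and $R_1\le\zeta+Q$. Thus
$$\mathrm E_{\mathbf o}(R_1)\le C,\qquad \mathrm E_{\mathbf o}\sum_{t<R_1}H_t\le C.\tag{14}$$
Together with $R\ge1$, the bounds (11)–(14) prove the formula for $\Pi_n$.

**Retention.** Let $k\ge(\frac12+\varepsilon)\log_2n$. Then the right side of (13) is $o(1)$, so $\Pi_n\ge c$. For a long budget, decompose according to the last visit to $\mathbf o$ up to time $t_n$. Lemma 4(1), (13) and (14) give
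$$\Pr(H_{t_n}\ge M)\le\Pr(R>t_n)+\sum_{j\ge0}\Pr\nolimits_{\mathbf o}(H_j\ge M,\ R>j)\le\frac CM+o(1).\qquad∎$$
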